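# Exact conditions on the scalarization parameters of generalized proximal-type methods for weak vector variational inequality problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bregman proximal-type method for monotone weak vector variational inequality problems, with prescribed scalarization parameters $\lambda_k$ and regularization parameters $\varepsilon_k$. For finitely many criteria and $\varepsilon_k$ between two positive constants, we determine exactly which parameter sequences work for every continuous problem on a bounded feasible set in a reflexive Banach space. Over all uniformly totally convex Bregman functions with full domain, the condition is that $(\lambda_k-\bar\lambda)/\varepsilon_k$ be absolutely summable for some $\bar\lambda$. Over the strongly convex ones, it is that this sequence be an absolutely summable sequence plus the differences of a square-summable one. In each case the same condition is necessary and sufficient for all weak cluster points to be solutions, and for weak convergence when the gradient is weak to weak continuous. In finite-dimensional spaces, by contrast, cluster points are always solutions if and only if $\lambda_k-\lambda_{k-1}\to0$. The main tool is a dilation theorem for Bregman proximal sequences.

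**MSC:** 90C29; 65K10; 47J25

**Keywords:** vector variational inequality problems; proximal-type method; Bregman functions; scalarization parameters; necessary and sufficient conditions

## 1 Introduction

The proximal point algorithm goes back to Martinet [1] and Rockafellar [2]. For a maximal monotone operator with a zero, it converges weakly when the step sizes stay away from zero, and it tolerates summable errors. Eckstein [3] studied errors in the version with Bregman functions, and Burachik and Scheimberg [4] developed that version in Banach spaces.

Vector variational inequalities originate with Giannessi [5]. Chen [6] proposed a proximal-type method for them in finite dimensions, and Pu, Wang and Chen [7] extended it to Banach spaces and Bregman functions. Its $k$th step is a scalar proximal step, with regularization parameter $\varepsilon_k$, for the operator scalarized by a weight $\lambda_k$. The freedom to change the weight is what distinguishes it from the scalar algorithm.

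In vector optimization, a descent constraint makes changing weights harmless [8]. A monotone operator offers no objective to decrease. Theorems 3.2–3.4 of [7] put no condition on $\{\lambda_k\}$, but their proof uses one point that solves all the scalarized problems, and such a point need not exist. As we shall see, some condition is indispensable.

In this paper we find the exact condition. Suppose that there are finitely many criteria and that $\varepsilon_k$ lies between two positive constants. For a weight $\bar\lambda$, put $\nu_k=(\lambda_k-\bar\lambda)/\varepsilon_k$ and consider

$$\text{(S)}\qquad \sum_k\|\nu_k\|<\infty,$$

$$\text{(Q)}\qquad \nu_k=a_k+b_k-b_{k-1}\quad\text{with}\quad\sum_k\|a_k\|<\infty,\quad\sum_k\|b_k\|^2<\infty .$$

We ask when, for every continuous monotone problem on a bounded feasible set, all weak cluster points are solutions. There are three answers.

- Over all Bregman functions of Definition 2.1, this happens if and only if (S) holds for some $\bar\lambda$ (Theorem 3.4).
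- Over the strongly convex ones, it happens if and only if (Q) holds for some $\bar\lambda$ (Theorem 3.3).
- In finite-dimensional spaces, it happens if and only if $\lambda_k-\lambda_{k-1}\to0$ (Theorem 3.5).

In the first two cases, the same condition characterizes weak convergence of the whole sequence for functions with weak to weak continuous gradient.

For instance, let the weights approach a limit monotonically at rate $1/k$. Then the method can have a weak cluster point that is not a solution, even for a Lipschitz operator and a smooth strongly convex function on a Hilbert space. No finite-dimensional discretization shows this behavior. This bears on the mesh independence principle [9], which motivated [7].

The sufficiency of (S) is a routine variant of the error analysis in [2, 3]. Sufficient conditions that depend on the problem are known for penalization schemes [10]. Exact conditions on noise, proved by summation by parts, are known in stochastic approximation [11], for vanishing steps and a unique stable root. We know of no earlier exact condition for the present method.

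The difficulty lies in the necessity of (Q). A single operator and a single strongly convex function must exploit an arbitrary sequence that violates it. We achieve this by a dilation theorem (Theorem 3.2), which embeds any pair of sequences satisfying a strict energy inequality in the graph of a smooth strongly convex gradient. The added coordinates follow a linear skew equation. The proof borrows Willems' available storage [12], the Calderón–Zygmund selection of intervals [13], and smooth convex interpolation [14]. Interpolation was used to build counterexamples in [15]. For a different pathology of non-Euclidean methods, with a fixed operator, see [16].

Section 2 contains definitions and auxiliary results. Section 3 states the method and proves the theorems. Section 4 concludes.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space. Let $Y$ be a real Banach space ordered by a closed convex cone $C\ne Y$, fix $e\in\operatorname{int}C$, and put

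$$C^0=\{\lambda\in Y^*:\ \lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\}.$$

This set is compact when $\dim Y<\infty$. Throughout, $X_0\subset X$ is nonempty, closed and convex, and $T:X_0\to L(X,Y)$ is continuous and $C$-monotone, that is, $(T(x)-T(z))(x-z)\in C$ for $x,z\in X_0$. We seek $\bar x\in X_0$ with

$$\text{(WVVI)}\qquad T(\bar x)(x-\bar x)\notin-\operatorname{int}C\quad\forall x\in X_0 .$$

For $\lambda\in C^0$, the map $T_\lambda(x)=\lambda\circ T(x)$ is monotone. Every solution of

$$(\text{VIP}_\lambda)\qquad\langle T_\lambda(\bar x),x-\bar x\rangle\ge0\quad\forall x\in X_0$$

solves (WVVI), because $\lambda$ is negative on $-\operatorname{int}C$.

**Lemma 2.1** [17, Chapter III] *Let $F:X_0\to X^*$ be continuous and monotone. A point $\bar x\in X_0$ satisfies $\langle F(\bar x),x-\bar x\rangle\ge0$ for all $x\in X_0$ if and only if $\langle F(x),x-\bar x\rangle\ge0$ for all $x\in X_0$. Such a point exists if $X_0$ is bounded or $F$ is coercive.*

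For a convex, Gâteaux differentiable $f:X\to\mathbb R$, put $B_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$.

**Definition 2.1** The class $\mathcal B$ consists of all such functions, on all real reflexive spaces, for which:

- (A1) the sublevel sets of each $B_f(z,\cdot)$ are bounded;
- (A2) $\nabla f$ is uniformly continuous on bounded sets;
- (A3) for bounded sequences, $B_f(z_k,x_k)\to0$ implies $\|z_k-x_k\|\to0$;
- (A4) $\nabla f$ maps onto $X^*$.

These are the uniformly totally convex, coercive Bregman functions of [7] that have full domain. The subclass $\mathcal B_2$ consists of the strongly convex ones, for which $B_f(z,x)\ge\sigma\|z-x\|^2$ with some $\sigma>0$. We call $f$ *regular* if it is strongly convex on a Hilbert space and has a Lipschitz gradient. Regular functions belong to $\mathcal B_2$.

Weak to weak continuity is always meant sequentially. We write $\Delta z_k=z_k-z_{k-1}$, and $(k,l]$ denotes an interval of integers. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that do not depend on the running indices.

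**Lemma 2.2** *Let $K\ge0$. A real sequence $\{\nu_k\}$ has a decomposition as in (Q) if and only if $\sum\nu_kw_k$ is bounded over all finitely supported $w$ with*

$$w_k=0\ \ (k\le K),\qquad|w_k|\le1,\qquad\sum_k|\Delta w_k|^2\le2. \tag{2.1}$$

*Proof* A decomposition gives

$$\sum\nu_kw_k=\sum a_kw_k-\sum b_{k-1}\Delta w_k,$$

which is bounded. Conversely, suppose the sums are bounded. By the Hahn–Banach theorem, $(w,\Delta w)\mapsto\sum\nu_kw_k$ extends to a bounded functional on $c_0\times\ell^2$, so it has the displayed form with $a\in\ell^1$ and $b\in\ell^2$. Testing on unit vectors gives the decomposition for $k>K$. The first $K$ terms are absorbed in $a$. □

The next lemma is a form of the interpolation theorem of [14], with an added statement on weak continuity.

**Lemma 2.3** *Let $\{x_k\}$, $\{x_k'\}$ be bounded sequences in a Hilbert space, and let $\{G_k\}$ be a bounded real sequence. Suppose that, for some $\kappa>0$ and all $k,l$,*

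$$D(k,l):=G_l-G_k-\langle x_k,x_l'-x_k'\rangle\ge\kappa\big(\|x_k-x_l\|^2+\|x_k'-x_l'\|^2\big). \tag{2.2}$$

*Then there is a regular $f$ with $\nabla f(x_k)=x_k'$ for all $k$. If both sequences are relatively compact, $\nabla f$ can be taken weak to weak continuous.*

*Proof* Put $\delta=\min\{1,\kappa/2\}$, $z_k=x_k-\delta x_k'$ and $\varphi_k=\langle x_k,x_k'\rangle-G_k-\frac\delta2\|x_k'\|^2$. Then

$$\varphi_k-\varphi_l-\langle x_l',z_k-z_l\rangle=D(k,l)-\tfrac\delta2\|x_k'-x_l'\|^2\ge\tfrac\delta2\|z_k-z_l\|^2 .$$

Hence the finite, strongly convex function

$$\varphi(z)=\sup_l\big\{\varphi_l+\langle x_l',z-z_l\rangle+\tfrac\delta2\|z-z_l\|^2\big\}$$

satisfies $\varphi(z_k)=\varphi_k$ and $x_k'\in\partial\varphi(z_k)$. Its Moreau envelope $f(x)=\min_z\{\varphi(z)+\|x-z\|^2/(2\delta)\}$ is regular, and $x'=\nabla f(x)$ is equivalent to $x'\in\partial\varphi(x-\delta x')$. Thus $\nabla f(x_k)=x'_k$.

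Write $\varphi=\frac\delta2\|\cdot\|^2+\varphi_0$. Then $x'=\nabla f(x)$ means

$$(1+\delta^2)x'-\delta x\in\partial\varphi_0(x-\delta x').$$

The values of $\partial\varphi_0$ lie in the closed convex hull of $\{x_l'-\delta z_l\}$, which is compact under the last hypothesis. Let $x$ run through a weakly convergent sequence. Every subsequence has a further subsequence along which the left side converges in norm, and then $x'$ converges weakly. The graph of $\partial\varphi_0$ is closed under such limits, so the inclusion holds in the limit. This proves weak to weak continuity. □

## 3 Main results

Fix $\lambda_k\in C^0$ and a bounded sequence $\varepsilon_k>0$, for $k\ge1$. Put $c_k=1/\varepsilon_k$, so that $c_k\ge\underline c>0$. The generalized proximal-type method (GPTM) is as follows.

Step (1) Choose $x_0\in X_0$.

Step (2) For $k=1,2,\dots$, find $x_k\in X_0$ such that

$$\langle c_kT_{\lambda_k}(x_k)+\nabla f(x_k)-\nabla f(x_{k-1}),\,x-x_k\rangle\ge0\quad\forall x\in X_0. \tag{3.1}$$

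This is inequality (3.5) of [7], with shifted indices. In every case considered below, $x_k$ exists by Lemma 2.1 and is unique by strict convexity.

**Definition 3.1** The parameters are *consistent* for a class of functions if all weak cluster points of $\{x_k\}$ solve (WVVI), for every $f$ in the class, every bounded $X_0$, every $T$ and every $x_0$. They are *convergent* for the class if $\{x_k\}$ converges weakly to a solution for all such data with $\nabla f$ weak to weak continuous.

All our counterexamples lie in Hilbert spaces and have the form

$$T(x)h=\langle F(x),h\rangle e-\langle q,h\rangle y,$$

where $F$ is continuous and monotone, $q\in X$ and $y\in Y$. This map is $C$-monotone. With $\mu_k=\langle\lambda_k,y\rangle$ and $N_{X_0}$ the normal cone, (3.1) becomes

$$\nabla f(x_k)-\nabla f(x_{k-1})+c_kF(x_k)+N_{X_0}(x_k)\ni c_k\mu_kq. \tag{3.2}$$

A point $x$ is not a solution of (WVVI) if there is an $h$ with

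$$x+h\in X_0,\qquad\langle q,h\rangle=0,\qquad\langle F(x),h\rangle<0. \tag{3.3}$$

**Remark 3.1** The method in [7] stops when an iterate solves (WVVI). This does not affect our results. To any counterexample, append a coordinate $t\in[-1,1]$, add $t^2/2$ to $f$ and the component $t$ to $F$, and start at $t_0=1/2$. Then $t_k>0$ for all $k$, so no iterate is a solution, by (3.3).

We first prove sufficiency. Here $Y$ may be infinite-dimensional.

**Theorem 3.1** *Let $f\in\mathcal B$ and $\bar\lambda\in C^0$, and assume that $(\mathrm{VIP}_{\bar\lambda})$ has a solution. Write $\nu_k=c_k(\lambda_k-\bar\lambda)=a_k+\Delta b_k$, and suppose that $\sum\|a_k\|<\infty$ and that one of the following holds:*

(i) *$X_0$ is bounded and $b_k=0$ for all $k$;*

(ii) *$B_f(z,x)\ge\sigma\|z-x\|^p$ on $X_0$ for some $\sigma>0$ and $p\ge2$, and $\sum\|b_k\|^{p/(p-1)}<\infty$.*

*Then $\{x_k\}$ is bounded, $\sum B_f(x_k,x_{k-1})<\infty$, and all weak cluster points solve $(\mathrm{VIP}_{\bar\lambda})$. If $\nabla f$ is weak to weak continuous, $\{x_k\}$ converges weakly.*

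*Proof* Let $\bar x$ solve $(\mathrm{VIP}_{\bar\lambda})$. Put $M=\|T(\bar x)\|$ and $h_k=T(\bar x)(x_k-\bar x)$. The three-point identity, (3.1) and monotonicity give

$$B_f(\bar x,x_{k-1})-B_f(\bar x,x_k)-B_f(x_k,x_{k-1})\ge c_k\langle\lambda_k,h_k\rangle\ge\langle\nu_k,h_k\rangle. \tag{3.4}$$

Let $V_k=B_f(\bar x,x_k)+\langle b_k,h_k\rangle$. Since $\langle\Delta b_k,h_k\rangle=\Delta\langle b_k,h_k\rangle-\langle b_{k-1},\Delta h_k\rangle$, we obtain

$$V_k+B_f(x_k,x_{k-1})\le V_{k-1}+M\|a_k\|\|x_k-\bar x\|+M\|b_{k-1}\|\|\Delta x_k\| .$$

In case (i) the last term vanishes. In case (ii), Young's inequality bounds it by $\frac12B_f(x_k,x_{k-1})$ plus a summable term. Summation then shows that $R=\max_{k\le N}\|x_k-\bar x\|$ satisfies $R^p\lesssim1+R$, uniformly in $N$.

So in both cases $\{x_k\}$ is bounded, $V_k$ converges, and $\sum B_f(x_k,x_{k-1})<\infty$. As $b_k\to0$, the sequence $B_f(\bar x,x_k)$ converges too.

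By (A3) and (A2), $\nabla f(x_k)-\nabla f(x_{k-1})\to0$. Also $\lambda_k\to\bar\lambda$ in norm. By (3.1) and monotonicity, $\liminf\langle T_{\bar\lambda}(x),x-x_k\rangle\ge0$ for every $x\in X_0$. Lemma 2.1 shows that every weak cluster point solves $(\mathrm{VIP}_{\bar\lambda})$.

If $\bar x,\hat x$ are two weak cluster points, then $B_f(\bar x,x_k)-B_f(\hat x,x_k)$ converges, and hence so does $\langle\nabla f(x_k),\bar x-\hat x\rangle$. Weak to weak continuity gives $\langle\nabla f(\bar x)-\nabla f(\hat x),\bar x-\hat x\rangle=0$, so $\bar x=\hat x$. □

We now prepare the converse. From here through Theorem 3.3, assume $\underline c\le c_k\le\bar c$.

A *scale* is a positive sequence $\{r_k\}_{k\ge0}$ with $r_{k-1}/2\le r_k\le r_{k-1}$. We call $k$ a *drop* if $r_k<r_{k-1}$. In the next two lemmas a scale is fixed, we put $r_k=r_0$ and $c_k=\bar c$ for $k\le0$, and the implied constants depend only on $\underline c$ and $\bar c$.

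The first lemma builds a solution of a fixed skew equation that moves at a prescribed, variable speed $1/\tau_k$.

**Lemma 3.1** *Let $\tau_k\ge1$ and $|\Delta\tau_k|\le1$ for $k\in\mathbb Z$, with $\tau_k=1$ at every drop. For $k\le l$ put*

$$d(k,l)=d(l,k)=\min\Big\{1,\sum_{i\in(k,l]}1/\tau_i\Big\}.$$

*There are a separable Hilbert space $H$, a skew-adjoint operator $S$ on $H$ with $\|S\|\le1$, and $u_k,v_k\in H$ such that*

$$\Delta v_k+c_kSu_k=0,\qquad\|u_k\|+\|v_k\|\lesssim r_k, \tag{3.5}$$

$$\|u_k-u_l\|+\|v_k-v_l\|\lesssim\max\{r_k,r_l\}\,d(k,l), \tag{3.6}$$

$$\langle u_k,v_k-v_l\rangle\gtrsim r_k^2\,d(k,l)^2\qquad(l\ne k-1). \tag{3.7}$$

*Proof* Define $\sigma_0=0$ and $\Delta\sigma_k=c_k/(2\bar c\tau_k)\le1/2$. Since $\tau_k\le\tau_0+|k|$, we have $\sigma_k\to\pm\infty$ as $k\to\pm\infty$. The hypotheses give

$$|\Delta\log\tau_k|+|\Delta\log r_k|\lesssim1/\tau_k\asymp\Delta\sigma_k\asymp\Delta\sigma_{k-1}. \tag{3.8}$$

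Fix a smooth function $\Theta$ that equals $0$ on $(-\infty,0]$, equals $2\pi$ on $[3,\infty)$, and has $\Theta'>0$ on $(0,3)$. Then $\Gamma=e^{\mathrm i\Theta}-1$ is supported in $[0,3]$.

For $n\in\mathbb Z$, let $k(n)$ be the first index with $\sigma_k>n$. In $H=\ell^2(\mathbb Z;\mathbb C)$, regarded as a real space, put

$$(Su)^n=-\frac{\mathrm i\,u^n}{\tau_{k(n)}},\qquad v_k^n=r_{k(n)}\Gamma(\sigma_k-n),\qquad u_k^n=-\frac{\mathrm i\,\tau_{k(n)}}{c_k}\Delta v_k^n .$$

The equation in (3.5) holds, and

$$u_k^n=-\mathrm i\,r_{k(n)}\frac{\tau_{k(n)}}{2\bar c\,\tau_k}\int_0^1\Gamma'(\sigma_k-n-t\Delta\sigma_k)\,dt .$$

At time $k$, only coordinates with $0<\sigma_k-n<7/2$ can be nonzero. There are at most four of them, and for these (3.8) gives $\tau_{k(n)}\asymp\tau_k$ and $r_{k(n)}\asymp r_k$. This proves the bound in (3.5). The same formulas and (3.8) give $\|\Delta u_k\|+\|\Delta v_k\|\lesssim r_k/\tau_k$. Summing this, or using (3.5) when $d(k,l)=1$, proves (3.6).

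Write $\theta_k=\Theta(\sigma_k-n)$. A direct computation gives

$$\langle u_k^n,v_k^n-v_l^n\rangle=\frac{4\tau_{k(n)}r_{k(n)}^2}{c_k}\,\sin\frac{\theta_k-\theta_{k-1}}2\,\sin\frac{\theta_l-\theta_{k-1}}2\,\sin\frac{\theta_l-\theta_k}2 .$$

This is nonnegative for every $n$, because the angles are nondecreasing and lie in $[0,2\pi]$.

Now choose $n$ with $\sigma_k-n\in[1,2)$. Then $\sigma_{k-1}-n\in[1/2,2)$. For $t\in[1/2,2]$ and all real $t'$,

$$\Big|\sin\frac{\Theta(t')-\Theta(t)}2\Big|\gtrsim\min\{1,|t-t'|\}.$$

So this coordinate contributes $\gtrsim r_k^2\,d(k-1,l)\,d(k,l)$. For $l\ne k-1$, (3.8) gives $d(k-1,l)\gtrsim d(k,l)$, and (3.7) follows. □

The second lemma superposes such solutions so as to dominate an arbitrary speed $\omega_k$, at a cost comparable to $\sum\omega_k^2$. We write $\omega(J)=\sum_{i\in J}\omega_i$.

**Lemma 3.2** *Let $\omega_k\ge0$ for $k\in\mathbb Z$, with $\omega_k\ge1$ at $k=0$ and at every drop. There is a symmetric function $d:\mathbb Z^2\to[0,2]$ for which the conclusion of Lemma 3.1 holds and, for every $J=(k,l]$,*

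$$d(k,l)\gtrsim\min\{1,\omega(J)\}, \tag{3.9}$$

$$\sum_{i\in J}d(i-1,i)^2\lesssim\sum_{i\in J}\omega_i^2+d(k,l)^2. \tag{3.10}$$

*Proof* Let $\alpha$ and $\rho$ range over $\{1,\frac12,\frac14,\dots\}$. Let $\mathcal S_\alpha$ consist of the maximal dyadic intervals of integers $I$ with

$$\alpha|I|\le\min\{1,\omega(I)\}.$$

For fixed $\alpha$, these intervals are disjoint. Put

$$\tau_k^\rho=\min\big\{|I|+\operatorname{dist}(k,I):\ I\in\mathcal S_\alpha\text{ for some }\alpha\text{ with }\alpha|I|\ge\rho\big\}.$$

If $\omega_k\ge1$, then $\{k\}\in\mathcal S_1$. So $\tau^\rho$ is finite and satisfies the hypotheses of Lemma 3.1. Let $d_\rho,S^\rho,u^\rho,v^\rho$ be the resulting objects, and define

$$d^2=\sum_\rho\rho^2d_\rho^2,\qquad S=\bigoplus_\rho S^\rho,\qquad u_k=(\rho u_k^\rho)_\rho,\qquad v_k=(\rho v_k^\rho)_\rho .$$

Properties (3.5)–(3.7) follow by summation.

To prove (3.9), assume $\omega(J)>0$. Some dyadic interval $I_0$ meeting $J$ has $|J|\le|I_0|<2|J|$ and $\omega(I_0)\ge\omega(J)/2$. Take the largest $\alpha$ with $\alpha|I_0|\le\min\{1,\omega(I_0)\}$. Then $I_0$ lies in some $I\in\mathcal S_\alpha$. For $\rho=\alpha|I|$ we have $\tau^\rho\le2|I|$ on $J$, and therefore

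$$d(k,l)\ge\rho\,\frac{|J|}{2|I|}=\frac{\alpha|J|}2\gtrsim\min\{1,\omega(J)\}.$$

The left side of (3.10) equals $\sum_\rho\sum_{i\in J}(\rho/\tau_i^\rho)^2$. First consider the pairs $(\rho,i)$ for which the minimum defining $\tau_i^\rho$ is attained at an interval $I\subset J$. They contribute at most

$$\sum_\alpha\sum_{\substack{I\in\mathcal S_\alpha\\ I\subset J}}\ \sum_{\rho\le\alpha|I|}\rho^2\sum_{i\in\mathbb Z}\frac1{(|I|+\operatorname{dist}(i,I))^2}\le4\sum_\alpha\sum_{\substack{I\in\mathcal S_\alpha\\ I\subset J}}\alpha^2|I| .$$

From $\alpha|I|\le\omega(I)$ we get $\alpha|I|\le2\sum_{i\in I,\ \omega_i>\alpha/2}\omega_i$. By disjointness, the last display is at most

$$8\sum_{i\in J}\omega_i\sum_{\alpha<2\omega_i}\alpha\le32\sum_{i\in J}\omega_i^2 .$$

For the remaining pairs, the minimizing interval contains a point outside $J$, so $\tau_i^\rho\ge\min\{i-k,\,l+1-i\}$. For fixed $\rho$, the sum of $(\tau_i^\rho)^{-2}$ over these $i$ is thus at most $4$. It is also at most $(\sum_{i\in J}1/\tau_i^\rho)^2$, and hence at most $4d_\rho(k,l)^2$. Multiplying by $\rho^2$ and summing proves (3.10). □

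**Theorem 3.2** (Dilation) *Let $\{r_k\}$ be a scale, and let $\xi_k,\eta_k$ $(k\ge0)$ lie in a Hilbert space $E$, with $\|\xi_k\|+\|\eta_k\|\lesssim r_k$. Put*

$$m_k=\|\Delta\xi_k\|^2+\|\Delta\eta_k\|^2+r_k^2\,\mathbf 1_{\{k\text{ is a drop}\}}.$$

*Suppose that, for some $\delta,\kappa>0$,*

$$\sum_{i\in(k,l]}\big(\delta m_i-\langle\xi_i,\Delta\eta_i\rangle\big)\le\kappa r_k^2\qquad(0\le k\le l). \tag{3.11}$$

*Then there are a separable Hilbert space $H$, a bounded skew-adjoint $S$, sequences $u_k,v_k\in H$ satisfying (3.5), and a regular $f$ on $E\oplus H$ such that*

$$\nabla f(\xi_k,u_k)=(\eta_k,v_k)\qquad(k\ge0).$$

*If $r_k\to0$, then $\nabla f$ can be taken weak to weak continuous.*

*Proof* Let $g_k\in[0,\kappa r_k^2]$ be the supremum over $l\ge k$ of the left side of (3.11). This is the available storage in the sense of [12]. It satisfies $\langle\xi_k,\Delta\eta_k\rangle-\Delta g_k\ge\delta m_k$, so we may define $\omega_k\ge0$ by

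$$\delta r_k^2\omega_k^2=\langle\xi_k,\Delta\eta_k\rangle-\Delta g_k\qquad(k\ge1).$$

Then $\|\Delta\xi_k\|,\|\Delta\eta_k\|\le r_k\omega_k$, and $\omega_k\ge1$ at drops. Put $\omega_0=1$ and $\omega_k=0$ for $k<0$, apply Lemma 3.2, and write $d_k=d(k-1,k)$.

By (3.10), for a small $\gamma>0$ the nonnegative numbers

$$Z_k=\sup_{l\ge k}\sum_{i\in(k,l]}(\gamma d_i^2-\delta\omega_i^2)$$

are bounded. Since $Z_{k-1}=\max\{0,\,Z_k+\gamma d_k^2-\delta\omega_k^2\}$, the numbers $\pi_k=\delta\omega_k^2-\Delta Z_k$ satisfy

$$\gamma d_k^2\le\pi_k\le\gamma d_k^2+\delta\omega_k^2. \tag{3.12}$$

For a constant $M\ge1$, to be chosen, put

$$x_k=(\xi_k,Mu_k),\qquad x_k'=(\eta_k,Mv_k),\qquad G_k=g_k+r_k^2(Z_k+1).$$

In the notation of (2.2),

$$D(k,l)=N(k,l)+M^2\langle u_k,v_k-v_l\rangle,\qquad N(k,l)=G_l-G_k-\langle\xi_k,\eta_l-\eta_k\rangle .$$

Let $k\ne l$, $\bar r=\max\{r_k,r_l\}$ and $J=(\min\{k,l\},\max\{k,l\}]$. By (3.6) and (3.9),

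$$\|x_k-x_l\|+\|x_k'-x_l'\|\lesssim M\bar r\,d(k,l).$$

To obtain (2.2), it therefore suffices to find one $M$ for which $D(k,l)\gtrsim\bar r^2d(k,l)^2$. There are three cases.

*Case 1: $l=k-1$.* Skewness gives $\langle u_k,\Delta v_k\rangle=0$. Hence

$$D(k,k-1)=\delta r_k^2\omega_k^2+r_{k-1}^2(Z_{k-1}+1)-r_k^2(Z_k+1)\ge r_k^2\pi_k\ge\tfrac\gamma4\bar r^2d_k^2 .$$

*Case 2: $l\ne k-1$ and $\omega(J)<1$.* There is no drop in $J$, so $\Delta G_i=\langle\xi_i,\Delta\eta_i\rangle-\bar r^2\pi_i$ on $J$. By (3.9), (3.10) and (3.12),

$$|N(k,l)|=\Big|\sum_{i\in J}\big(\langle\xi_i-\xi_k,\Delta\eta_i\rangle-\bar r^2\pi_i\big)\Big|\le\bar r^2\Big(\omega(J)^2+\sum_{i\in J}\pi_i\Big)\lesssim\bar r^2d(k,l)^2 .$$

The constant does not depend on $M$, so (3.7) gives the claim for large $M$.

*Case 3: $l\ne k-1$ and $\omega(J)\ge1$.* Now $d(k,l)\asymp1$. We have $G_l\ge r_l^2$, $G_k\lesssim r_k^2$ and $|\langle\xi_k,\eta_l-\eta_k\rangle|\lesssim r_k(r_k+r_l)$. Thus $N(k,l)\ge\frac12r_l^2-\kappa'r_k^2$, with $\kappa'$ independent of $M$. By (3.7), $D(k,l)\ge\frac12\bar r^2$ for large $M$.

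Apply Lemma 2.3, and rename $Mu_k,Mv_k$ as $u_k,v_k$. If $r_k\to0$, both $x_k$ and $x_k'$ tend to zero, so the last assertion of that lemma applies. □

We shall apply the theorem to sequences that gain a definite amount of energy in each of infinitely many time windows.

**Definition 3.2** Let either $R_n=1$ for all $n$, or $R_n=n^{-1/2}$ for all $n$. Let $\xi_k,\eta_k\in E$, and put $w_k=\xi_k-\eta_k$. The pair is *$R_n$-productive* if there are $\kappa\ge1$ and integers $0=K_1<K_2<\cdots$, with gaps at least $2$, such that the following hold on each $W_n=(K_n,K_{n+1}]$:

$$\max_{k\in W_n}(\|\xi_k\|+\|\eta_k\|)\le\kappa R_n,\qquad\sum_{k\in W_n}\|\Delta w_k\|^2\le\kappa R_n^2,$$

$$\sum_{k\in W_n}\langle w_k,\Delta\eta_k\rangle\ge R_n^2/\kappa,\qquad\sum_{k\in J}\langle w_k,\Delta\eta_k\rangle\ge-\kappa R_n^2\ \text{ for every interval }J\subset W_n .$$

**Proposition 3.1** *Let $(\xi_k,\eta_k)$ be $R_n$-productive. There are a separable Hilbert space $\hat H$, a bounded closed convex $\hat H_0\subset\hat H$, a Lipschitz monotone $\hat F:\hat H_0\to\hat H$, points $\hat u_k\in\operatorname{int}\hat H_0$ and $\hat v_k\in\hat H$, and a regular $f$ on $E\oplus\hat H$ such that*

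$$\nabla f(\xi_k,\hat u_k)=(\eta_k,\hat v_k),\qquad\Delta\hat v_k+c_k\hat F(\hat u_k)=0 .$$

*Moreover:*

(i) *if $R_n=1$, then $\{\hat u_k\}$ has a weak cluster point $\hat u\in\operatorname{int}\hat H_0$ with $\hat F(\hat u)\ne0$;*

(ii) *if $R_n=n^{-1/2}$, then $\nabla f$ is weak to weak continuous and $\{\hat u_k\}$ does not converge weakly.*

*Proof* For $|s|\le1$ and $z=(z^+,z^-)\in\mathbb R^2$, consider the smooth convex function

$$\Phi(s,z)=\frac{(z^+)^2}{2(2+s)}+\frac{(z^-)^2}{2(2-s)} .$$

Let $\theta>0$ be small. Define $\zeta_k=(\zeta_k^+,\zeta_k^-)$ to be zero except at the times $K_{n+1}-1$, when one of its two coordinates equals $\theta R_n$. Put $s_0=0$, $z_0=0$, and

$$\Delta s_k=\frac{(\Delta\zeta_k^+)^2-(\Delta\zeta_k^-)^2}{2c_k},\qquad z_k^\pm=-\frac{(2\pm s_k)\Delta\zeta_k^\pm}{c_k}.$$

In $W_n$, the variable $s$ moves by an amount $\asymp\theta^2R_n^2$, which is at most $1/4$ for small $\theta$. The choice of coordinate fixes the direction. Move $s$ up until it reaches $1/2$, then down until it reaches $-1/2$, and so on. Since $\sum R_n^2=\infty$, the sequence $s_k$ diverges, while $|s_k|\le3/4$. By construction,

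$$\Delta(s_k,\zeta_k)+c_k\nabla\Phi(s_k,z_k)=0 .$$

Put $\tilde\xi_k=(\xi_k,z_k)$, $\tilde\eta_k=(\eta_k,\zeta_k)$ and $\tilde w_k=\tilde\xi_k-\tilde\eta_k$. The new coordinates change each sum in Definition 3.2 by $O(\theta^2R_n^2)$, so this pair is productive for small $\theta$. Let $r_0=R_1$, and $r_k=R_n$ on $W_n$. This is a scale with at most one drop per window. We have

$$\langle\tilde\xi_i,\Delta\tilde\eta_i\rangle=\tfrac12\Delta\big(\|\tilde\eta_i\|^2\big)+\tfrac12\|\Delta\tilde\eta_i\|^2+\langle\tilde w_i,\Delta\tilde\eta_i\rangle .$$

For $\delta\le1/6$, the left side of (3.11) for this pair is therefore at most

$$\tfrac12\|\tilde\eta_k\|^2+\sum_{i\in(k,l]}\big(2\delta\|\Delta\tilde w_i\|^2+\delta r_i^2\mathbf 1_{\{i\text{ is a drop}\}}-\langle\tilde w_i,\Delta\tilde\eta_i\rangle\big).$$

If $\delta$ is small, each complete window contributes at most zero. The first term and the at most two incomplete windows contribute at most a constant times $r_k^2$. So (3.11) holds.

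Theorem 3.2 provides $H,S,u_k,v_k$ and a regular function $f_1$. Take

$$\hat u_k=(s_k,z_k,u_k),\qquad\hat v_k=(s_k,\zeta_k,v_k),$$

$$\hat F(s,z,u)=(\nabla\Phi(s,z),Su),\qquad f=\tfrac12s^2+f_1(\xi,z,u).$$

Let $\hat H_0$ be the product of $[-1,1]$ and a closed ball about zero of radius greater than $\sup_k\|(z_k,u_k)\|$.

In case (i), $\|z_k\|\ge\theta/\bar c$ at the times $K_{n+1}-1$. A weak cluster point along these times is interior and has $z\ne0$, so $\hat F$ does not vanish there. In case (ii), $r_k\to0$ and $s_k$ diverges. □

**Theorem 3.3** *Let $\dim Y<\infty$ and $0<\inf\varepsilon_k\le\sup\varepsilon_k<\infty$. The following are equivalent:*

(a) *condition (Q) holds for some $\bar\lambda\in C^0$;*

(b) *the parameters are consistent for $\mathcal B_2$;*

(c) *the parameters are convergent for $\mathcal B_2$.*

*If (a) fails, then (b) and (c) each fail for an example in a separable Hilbert space with $f$ regular, $T$ Lipschitz and $\operatorname{int}X_0\ne\emptyset$.*

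*Proof* By Lemma 2.1 and Theorem 3.1, (a) implies (b) and (c). Suppose that (a) fails.

Assume we have found $y\in Y$, a separable Hilbert space $E$, a vector $q\in E$, a Lipschitz monotone $F:E\to E$ and a productive pair with

$$\Delta\eta_k+c_kF(\xi_k)=c_k\mu_kq,\qquad\mu_k=\langle\lambda_k,y\rangle. \tag{3.13}$$

Apply Proposition 3.1, and let $X_0$ be the product of a large closed ball of $E$ and $\hat H_0$. Then $(\xi_k,\hat u_k)$ satisfies (3.2) for the operator $F\oplus\hat F$ and the vector $(q,0)$. If $R_n=1$, condition (3.3), with $h$ a small positive multiple of $(0,-\hat F(\hat u))$, shows that (b) fails. If $R_n=n^{-1/2}$, then (c) fails.

*Case 1: $\lambda_k$ does not converge.* Choose $y$ so that the bounded sequence $\mu_k$ diverges. Define

$$h_0=0,\qquad\Delta h_k+c_kh_k=c_k\mu_k .$$

Then $h_k$ is bounded. It diverges because $\mu_k=h_k+\Delta h_k/c_k$. It solves (3.2) on a large interval with $f(x)=x^2/2$, $F(x)=x$ and $q=1$. So (c) fails.

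There are $\beta>0$ and indices $0<k_1<l_1<k_2<l_2<\cdots$ with $h_{l_n}-h_{k_n}\ge2\beta$. Let $w_k=\beta$ on $\bigcup_n(k_n,l_n]$, and $w_k=0$ elsewhere. Define $h_0'=0$ and $\Delta h_k'+c_kh_k'=c_kw_k$, so that $0\le h_k'\le\beta$. The bounded sequences $\eta_k=h_k-h_k'$ and $\xi_k=\eta_k+w_k$ satisfy (3.13), and

$$\sum_{k\in(k_n,l_n]}w_k\Delta\eta_k=\beta(\eta_{l_n}-\eta_{k_n})\ge\beta^2 .$$

They are productive with $R_n=1$ and $K_{n+1}=l_n$. So (b) fails.

*Case 2: $\lambda_k\to\bar\lambda$.* Some coordinate of $c_k(\lambda_k-\bar\lambda)$ violates (Q). Let $y\in Y$ represent that coordinate, replace it by $y-\langle\bar\lambda,y\rangle e$, and rescale. Then $\mu_k\to0$, $|\mu_k|\le1$, and the real sequence $c_k\mu_k$ violates (Q). We construct a productive pair in $E=\ell^2$ for either choice of $R_n$, using the $n$th coordinate in the $n$th window.

Suppose $K_n$ is given. Let $M_n$ be the maximum of $\sum c_k\mu_kw_k$ over sequences that satisfy (2.1) with $K=K_n$ and vanish after a time $L_n$. By Lemma 2.2 we can choose $L_n>K_n$ so that

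$$M_n\ge2^n\Big(1+\sum_{k\le K_n}c_k|\mu_k|\Big).$$

Put $q_n=R_n/M_n$, and let $w^n$ be $R_n$ times a maximizer. For $\gamma_n\in[0,1]$, define

$$F_n(t)=\gamma_nt+(|t|-4R_n)_+\operatorname{sign}t,$$

and determine $\eta^n$ by

$$\eta_0^n=0,\qquad\Delta\eta_k^n+c_kF_n(\eta_k^n+w_k^n)=c_k\mu_kq_n .$$

First take $\gamma_n=0$. The indicator of any subinterval of $(K_n,L_n]$ satisfies (2.1), and so does its negative. Hence $|q_n\sum_{i\le k}c_i\mu_i|\le2R_n$ for $k\le L_n$. It follows that the term $F_n$ vanishes and $\Delta\eta_k^n=c_k\mu_kq_n$ for these $k$. Consequently $\sum_kw_k^n\Delta\eta_k^n=R_n^2$. The restriction of a maximizer to an interval, divided by $\sqrt2$, still satisfies (2.1). So the sum of $w_k^n\Delta\eta_k^n$ over any interval is at least $-\sqrt2R_n^2$.

The finitely many values $\eta_k^n$, $k\le L_n$, depend continuously on $\gamma_n$. We can therefore fix $\gamma_n>0$ such that, for every interval $J$,

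$$\max_{k\le L_n}|\eta_k^n|\le3R_n,\qquad\sum_kw_k^n\Delta\eta_k^n\ge\tfrac12R_n^2,\qquad\sum_{k\in J}w_k^n\Delta\eta_k^n\ge-2R_n^2. \tag{3.14}$$

Outside $(K_n,L_n]$ we have $w_k^n=0$, and so

$$|\eta_k^n|+c_k|F_n(\eta_k^n)|\le|\eta_{k-1}^n|+c_k|\mu_k|q_n .$$

This inequality has three consequences.

- For $k\le K_n$, summation gives $|\eta_k^n|\le2^{-n}R_n$.
- For all $k$, we have $|\eta_k^n|\le5R_n$. This follows from (3.14) by induction, since $|F_n(t)|>R_n\ge q_n$ when $|t|>5R_n$.
- As $k\to\infty$, $\eta_k^n\to0$, since $|F_n(t)|\ge\gamma_n|t|$ and $\mu_k\to0$.

Choose $K_{n+1}\ge L_n+2$ so that $\sum_{m\le n}|\eta_k^m|^2\le R_{n+1}^2$ for all $k\ge K_{n+1}$. This completes the induction.

Put $\eta_k=(\eta_k^n)_n$, $w_k=(w_k^n)_n$, $\xi_k=\eta_k+w_k$, $q=(q_n)_n\in\ell^2$ and $F(\xi)=(F_n(\xi^n))_n$. The map $F$ is monotone and $2$-Lipschitz, and (3.13) holds. On $W_n$, splitting the coordinates into $m<n$, $m=n$ and $m>n$ gives $\|\eta_k\|^2\le27R_n^2$. Also $\|w_k\|\le R_n$ there, and $\sum_{W_n}\|\Delta w_k\|^2\le2R_n^2$. Together with (3.14), this shows that the pair is $R_n$-productive. So both (b) and (c) fail. □

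Over the whole class $\mathcal B$, cancellation in the weights no longer helps.

**Theorem 3.4** *Let $\dim Y<\infty$ and $\sup\varepsilon_k<\infty$. The parameters are convergent for $\mathcal B$ if and only if (S) holds for some $\bar\lambda\in C^0$. If also $\inf\varepsilon_k>0$, the same condition is necessary and sufficient for consistency for $\mathcal B$.*

*Proof* Sufficiency is contained in Theorem 3.1. If $\lambda_k$ diverges, use Case 1 above, whose divergent sequence $h_k$ needs no upper bound on $c_k$. Otherwise, if (S) fails, choose $y$ as in Case 2 so that $\mu_k\to0$ and $\sum c_k|\mu_k|=\infty$.

Put $\beta_n=4^{-n-1}$, $\gamma_1=1/2$ and $l_0=0$. Given $\gamma_n$, choose successively:

- $j_n\ge1$ with $|\mu_k|\le\gamma_n\beta_n/2$ for all $k\ge j_n$;
- $k_n>l_{n-1}$ with $k_n\ge j_n+2/(\underline c\gamma_n\beta_n)$;
- $l_n$ with $\beta_n\sum_{k\in(k_n,l_n]}c_k|\mu_k|\ge4$;
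- $\gamma_{n+1}\in(0,\gamma_n/2]$ with $4\gamma_{n+1}\sum_{k\in(k_n,l_n]}(1+c_k)\le1$.

On $X_0=[-1,1]^2$, with coordinates $(s,z)$, define

$$\phi_n=\big(|z|-\beta_n(2+(-1)^ns)\big)_+,\qquad F=\nabla\Big(\tfrac12\sum_n\gamma_n\phi_n^2\Big),\qquad q=(0,1).$$

Then $F$ is the gradient of a continuously differentiable convex function. Let

$$f(s,z)=\tfrac12s^2+\psi(z),\qquad\psi(z)=\tfrac12\sum_n\gamma_n(|z|-4\beta_n)_+^2 .$$

The derivative $\psi'$ is odd, Lipschitz, strictly increasing and unbounded, so $f\in\mathcal B$. Also $|\psi'|\le1$ on $[-1,1]$. Start (3.2) at the origin.

Suppose $k\ge j_n$ and $|z_k|>4\beta_n$. Then $\phi_n(s_k,z_k)\ge\beta_n$, and the second coordinate of (3.2) gives

$$|\psi'(z_{k-1})|\ge|\psi'(z_k)|+\underline c\gamma_n\beta_n/2 .$$

In particular $|z_{k-1}|>4\beta_n$. If $k\ge k_n$, iterating backwards contradicts $|\psi'|\le1$. Hence $|z_k|\le4\beta_n$ for all $k\ge k_n$.

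Let $k\in(k_n,l_n]$. At these times the constraint on $z$ is inactive, the terms $\phi_m$ with $m<n$ vanish, and $|\psi'(z_k)|,|\psi'(z_{k-1})|\le2\gamma_{n+1}$. The terms with $m>n$ contribute at most $2\gamma_{n+1}$ to each coordinate of $F$. The second coordinate of (3.2) thus gives

$$c_k\gamma_n\phi_n(s_k,z_k)\ge c_k|\mu_k|-(4+2c_k)\gamma_{n+1}.$$

Unless $s_k=(-1)^n$, the first coordinate then gives

$$(-1)^n\Delta s_k\ge\beta_nc_k|\mu_k|-4(1+c_k)\gamma_{n+1}.$$

The right sides add up to at least $3$, which exceeds the length of $[-1,1]$. So there is a first $t_n\in(k_n,l_n]$ with $s_{t_n}=(-1)^n$. The sequence diverges, which proves the first assertion.

Now let $c_k\le\bar c$. Repeat the construction with the term $\Delta s_k$ in (3.2) replaced by $\Delta\eta_k$, where $\eta_k=s_k-w_k$. Here $t_0=0$, $w_0=0$, and $w_k=(-1)^n/2$ from time $t_{n-1}+1$ up to and including the hitting time $t_n$. Each step is still a uniquely solvable variational inequality.

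The bound on $z_k$ did not use the first coordinate, and $\Delta w_k=0$ from time $k_n+1$ until the hit. So the preceding argument again shows that every $t_n$ exists. Since $\eta_{t_n}=(-1)^n/2$,

$$\sum_{k\in(t_{n-1},t_n]}w_k\Delta\eta_k\ge\tfrac14 .$$

Thus $(s_k,\eta_k)$ is productive with $R_n=1$. Proposition 3.1 gives a regular function $f_1(s,\hat u)$. The sequence $(s_k,z_k,\hat u_k)$ satisfies (3.2) on $[-1,1]^2\times\hat H_0$, for the operator $F\oplus\hat F$ and the function $\psi(z)+f_1(s,\hat u)\in\mathcal B$. By Proposition 3.1(i) and (3.3), one of its weak cluster points is not a solution. □

**Theorem 3.5** *Let $\dim Y<\infty$ and $0<\inf\varepsilon_k\le\sup\varepsilon_k<\infty$. The parameters are consistent for the functions of $\mathcal B$ on finite-dimensional spaces if and only if $\Delta\lambda_k\to0$.*

*Proof* Suppose $\Delta\lambda_k\to0$ and $x_{k_j}\to z_0$. After a diagonal extraction, $\lambda_{k_j}\to\lambda$, and for each $i\ge0$ the numbers $c_{k_j-i}$ converge and $x_{k_j-i}\to z_i$. Since $\lambda_{k_j-i}\to\lambda$ as well, $z_i$ is obtained from $z_{i+1}$ by a step (3.1) with weight $\lambda$. As in (3.4), every solution $\bar x$ of $(\mathrm{VIP}_\lambda)$ satisfies

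$$B_f(\bar x,z_i)+B_f(z_i,z_{i+1})\le B_f(\bar x,z_{i+1}).$$

A solution exists, and the right side is bounded. So $z_i-z_{i+1}\to0$, and any cluster point $z$ of $\{z_i\}$ solves $(\mathrm{VIP}_\lambda)$. Taking $\bar x=z$ gives $B_f(z,z_0)\le\liminf_iB_f(z,z_i)=0$. Hence $z_0=z$ is a solution.

Conversely, fix $y\in Y$, and take $X=\mathbb C$, $f(x)=|x|^2/2$, $F(x)=\mathrm ix$ and $q=\mathrm i$. The solution of $\Delta x_k=-\mathrm ic_k(x_k-\mu_k)$ with $x_0=0$ is bounded, and it solves (3.2) on a large disc. By (3.3) with real $h$, interior solutions of (WVVI) are real. Consistency therefore forces $\operatorname{Im}x_k\to0$. The real and imaginary parts of the recursion then give $\Delta x_k\to0$ and $x_k-\mu_k\to0$. So $\Delta\mu_k\to0$ for every $y$. □

**Example 3.1** Let $\varepsilon_k=1$ and $\lambda_k=\bar\lambda+\chi_kk^{-\alpha}\lambda'$, where $\alpha>0$, $\chi_k=\pm1$, $\lambda'\ne0$ and $\bar\lambda\pm\lambda'\in C^0$. The condition of Theorem 3.5 always holds, and (S) holds exactly when $\alpha>1$. Condition (Q) depends on the signs.

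| Signs $\chi_k$ | (Q) holds exactly when |
|---|---|
| constant | $\alpha>1$ |
| independent and symmetric (almost surely) | $\alpha>3/4$ |
| alternating | $\alpha>1/2$ |

Indeed, (Q) forces both $\sum\nu_k$ and $\sum\|\nu_k\|^2$ to converge. For alternating signs, take $b_k=-\sum_{i>k}\nu_i=O(k^{-\alpha})$.

For random signs, use the blocks $[n^2,(n+1)^2)$. Let $a$ be the block average of $\nu$, and let $b$ be the partial sums of $\nu-a$. Then

$$\mathbb E\sum\|a_k\|\lesssim\sum n^{1/2-2\alpha},\qquad\mathbb E\sum\|b_k\|^2\lesssim\sum n^{2-4\alpha},$$

and both are finite for $\alpha>3/4$.

For $\alpha\le3/4$, let $w^n$ be a tent of height one on the $n$th block, and put $\zeta_n=\sum_k\chi_kk^{-\alpha}w_k^n$. The $\zeta_n$ are independent. By the Paley–Zygmund inequality, $|\zeta_n|\gtrsim1/n$ with probability bounded below. Hence $\sum_{n\ge3}|\zeta_n|/\log n=\infty$ almost surely. A fixed positive multiple of $\sum_{n=3}^N\operatorname{sign}(\zeta_n)w^n/\log n$ satisfies (2.1) with $K=0$ for every $N$, so (Q) fails by Lemma 2.2. The counterexample given by Theorem 3.3 depends on the realized signs.

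## 4 Conclusions

For finitely many criteria, bounded feasible sets, and regularization parameters between two positive constants, we characterized the prescribed weights under which the generalized proximal-type method always succeeds. The condition is (S) over the class $\mathcal B$ and (Q) over its strongly convex members. In finite dimensions, slow variation of the weights is exactly what makes cluster points solutions.

The counterexamples use Bregman functions adapted to the weights. We have not determined the exact condition for one fixed function, such as half the squared Hilbert norm. We also do not know whether the condition in Theorem 3.1(ii) is necessary when $p>2$.
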